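# A NESTED PROXIMAL POINT METHOD WITH NEAR-MINIMAX RESIDUAL FOR EVERY SEQUENCE OF RESOLVENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under resolvent errors of order $k^{-p}$, the Halpern-accelerated proximal point method keeps its $\mathcal O(1/k)$ residual only when $p\ge 3/2$. That threshold concerns one iteration and one family of error sequences. We treat all methods and all error sequences. For arbitrary tolerances $\delta_1,\dots,\delta_N$, prescribed in any order, we give an explicit formula for the minimax residual up to a factor $N^{o(1)}$. The upper bound is attained by a deterministic nested method, and the lower bound covers randomized methods. Most evaluations can be far less accurate than the residual being sought: the $\mathcal O(1/k)$ rate is compatible with adversarial errors $k^{-q}$ on a set of indices of density one if and only if $q>1/2$. When accuracy $\delta$ costs $\delta^{-\gamma}$, the optimal total work for residual $\varepsilon$ is $\varepsilon^{-\max\{1+\gamma/2,\gamma\}-o(1)}$. Every method with nonincreasing tolerances needs work $\Omega(\varepsilon^{-1-\gamma})$.

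## 1 INTRODUCTION

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$. We wish to solve

$$0\in A(w) \tag{1}$$

using the resolvent $J_A=(I+A)^{-1}$, and we measure progress by the residual $R_A=I-J_A$. The classical approach is the proximal point method (Rockafellar, 1976). Suppose that a solution lies within distance $D$ of the starting point $w^0$. Halpern acceleration then gives residual $\mathcal O(D/k)$ after $k$ exact evaluations (Kim, 2021; Lieder, 2021), which is optimal (Park & Ryu, 2022).

Resolvents are usually computed by an inner solver, so it matters how accurate they must be. Sufficient conditions for Halpern iteration appear in Diakonikolas (2020), Alacaoglu et al. (2024) and Yang et al. (2026). Our starting point is Anonymous (2026). That paper proves that Halpern iteration with relaxation parameter in $(0,2)$ and errors $k^{-p}$ retains its rate exactly when $p\ge3/2$. Other iterations are more tolerant. Lee (2026) shows that $N$ steps of dual Halpern iteration with errors $\delta$ give residual $\mathcal O(D/N+\delta\log N)$. These results leave open which error sequences are compatible with acceleration when the method may be chosen freely.

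We use the following model. A *call* at a point $w$ with *tolerance* $\delta\ge0$ returns a vector $\widetilde w$ with

$$\|\widetilde w-J_A(w)\|\le\delta. \tag{2}$$

An adversary who knows the past chooses the error. A *method* selects each point from the earlier answers, with no span restriction, and finally outputs a point $\widehat w$. For prescribed tolerances $\boldsymbol\delta=(\delta_1,\dots,\delta_N)$, let $\mathcal E(\boldsymbol\delta,D)$ be the minimax value of $\|R_A(\widehat w)\|$ over deterministic methods, in the worst case over Hilbert spaces. Define $\mathcal E_{\rm rand}(\boldsymbol\delta,D)$ likewise for the expected residual of randomized methods.

To describe these values, delete a set $S$ of $m-1$ indices from $\{1,\dots,N\}$. The remaining indices form $m$ consecutive *gaps*, some possibly empty. Let $\mu_i$ be the smallest tolerance in the $i$th gap, with $\mu_i=\infty$ for an empty gap. Set

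$$\Psi(\boldsymbol\delta,D):=\max_{S\subseteq\{1,\dots,N\}}\ \min\left\{\frac Dm,\ \Big(\sum_{i=1}^m\mu_i^{-2}\Big)^{-1/2}\right\}. \tag{3}$$

Our main result, Theorem 4.3, states that uniformly over $\boldsymbol\delta$ and $D$,

$$\tfrac3{32}\,\Psi(\boldsymbol\delta,D)\le\mathcal E_{\rm rand}(\boldsymbol\delta,D)\le\mathcal E(\boldsymbol\delta,D)\le N^{o(1)}\,\Psi(\boldsymbol\delta,D).$$

The upper bound rests on a deterministic method that reaches residual $\varepsilon$ with about $D/\varepsilon$ calls and with $\sum_k\delta_k^{-2}$ about $\varepsilon^{-2}$. A budget of this size is familiar from averaging independent noise, but here the errors are adversarial. The lower bound shows that every successful method must make calls at least as accurate as ours, in the same order, up to a subpolynomial change of the target residual.

Three consequences follow.

- **The threshold for a typical call is $1/2$.** Almost all errors may be of order $k^{-q}$, for any $q>1/2$, while the residual is $\mathcal O(1/k)$. This fails for $q=1/2$.
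- **One method is near-optimal for every cost of accuracy.** For polynomial costs we obtain the exact exponent of the total work.
- **The order of the tolerances matters.** Sorting a sequence into decreasing order can worsen the best residual from $N^{-1+o(1)}$ to $\Omega(N^{-2/3})$.

Tunable accuracy has been studied in convex minimization. Van Dessel & Glineur (2023) optimize the tolerances in the error bound of a given method. Paing & Jacot (2026) study gradients of cost $\delta^{-\gamma}$, using randomized multilevel estimators and proving lower bounds. For unbiased noise, near-optimal residual bounds are due to Chen & Luo (2024) and Yoon & Loizou (2026). Our main upper bound uses neither randomness nor cancellation between errors.

**Table 1:** Accuracy requirements, and total work for residual $\varepsilon$ when a call costs $\delta^{-\gamma}$ and $D=1$.

| Reference | Tolerances preserving the accelerated rate | Total work | Sharp over all methods |
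|---|---|---|---|
| Anonymous (2026) | $k^{-3/2}$, every call | $\mathcal O(\varepsilon^{-1-3\gamma/2})$† | |
| Lee (2026) | $(N\log N)^{-1}$, every call | $\mathcal O(\varepsilon^{-1-\gamma})$† | |
| This paper, deterministic | $k^{-q}$, any $q>1/2$, almost every call | $\varepsilon^{-\max\{1+\gamma/2,\gamma\}-o(1)}$ | ✓ |
| This paper, randomized, $\gamma<2$ | chosen randomly | $\Theta(\varepsilon^{-1-\gamma/2})$ | ✓ |

†Obtained by choosing tolerances in the cited error bound.

Section 2 collects the basic estimates. Sections 3 and 4 give the upper and lower bounds, Section 5 derives applications, and Section 6 discusses what remains open.

**Notation.** We write $(a)_+=\max\{a,0\}$, $1/\infty=0$ and $1/0=\infty$. Logarithms are natural. For a sufficiently large absolute constant $C_0$ and $x\ge1$, put

$$\Lambda(x):=\exp\Big(C_0\sqrt{\log(3x)\,\log\log(3x)}\Big).$$

The function $\Lambda$ is increasing, and $\Lambda(x)=x^{o(1)}$.

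## 2 PRELIMINARIES

**Assumption 1.** *The operator $A$ is maximally monotone and has a zero $w^*$ with $\|w^0-w^*\|\le D$.*

Resolvents of maximally monotone operators are exactly the firmly nonexpansive maps defined on all of $\mathcal H$ (Minty, 1962). In particular,

$$\langle R_A(x)-R_A(y),x-y\rangle\ge\|R_A(x)-R_A(y)\|^2. \tag{4}$$

Appendix A.1 proves the statements of this section.

Our building block is the dual Halpern iteration of Yoon et al. (2024), with the weights used by Lee (2026). We index it by the number of remaining steps. Given $y_n$, set $t_{n+1}=y_n$ and

$$y_{s-1}=y_s+\alpha_s(t_s-t_{s+1}),\qquad \alpha_s=\frac s{s+2},\qquad s=n,\dots,1. \tag{5}$$

The output is $y_0$. Define

$$p_s=\frac2{(s+1)(s+2)},\qquad P=\frac2{n+2},\qquad q_s=p_{s-1}-p_s\ \ (1\le s<n),\qquad q_n=p_{n-1}.$$

**Lemma 2.1.** *For arbitrary vectors $t_1,\dots,t_n$, the iterates (5) satisfy $y_0=Py_n+\sum_{s=1}^np_st_s$, where the weights sum to one, and*

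$$\sum_{s=1}^np_s\|t_s-y_0\|^2=\sum_{s=1}^n(p_s+q_s)\|y_s-y_0\|^2. \tag{6}$$

The exact iteration takes $t_s=J_A(y_s)$. We allow an *input error* $\xi_s$ and an *output error* $e_s$:

$$t_s=y_s-R_A(y_s+\xi_s)+e_s. \tag{7}$$

**Proposition 2.2.** *Let Assumption 1 hold, and run (5) and (7) from $y_n=w^0$.*

*(a) If $\|\xi_s\|\le\frac17\|R_A(y_s+\xi_s)\|+b_s$ for every $s$, then*

$$\|R_A(y_0)\|^2\le\frac{32D^2}{(n+2)^2}+\sum_{s=1}^np_s\Big(24b_s^2+(s+10)\|e_s\|^2\Big). \tag{8}$$

*(b) If $\xi_s=0$, and each $e_s$ is square integrable with mean zero given everything before step $s$, then*

$$\mathbb E\|R_A(y_0)\|^2\le\frac{16D^2}{(n+2)^2}+6\sum_{s=1}^np_s\,\mathbb E\|e_s\|^2. \tag{9}$$

**Remark 2.3** (Comparison with existing results). In (8), a squared output error has weight of order $1/s$. A squared input error has weight of order $1/s^2$, as centered noise does in (9). Updating with an operator value at an inexact proximal point is the idea of the hybrid proximal extragradient method (Solodov & Svaiter, 1999). Absorbing errors through firm nonexpansiveness also underlies Lemma 3.1 of Anonymous (2026). Yoon & Loizou (2026) prove an estimate like (9) for oracles that are nonexpansive in mean square. We use part (b) only in Corollary 5.2(b).

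The next lemma turns the residual of an auxiliary problem into an input error for a proximal step of length $\eta$. The auxiliary problem needs only the original resolvent.

**Lemma 2.4.** *Let $\eta>1$ and $y\in\mathcal H$, and define $A_y(x):=(\eta A(x)+x-y)/(\eta-1)$. This operator is maximally monotone, with unique zero $J_{\eta A}(y)$. For any $w'\in\mathcal H$, put*

$$w=\frac{(\eta-1)w'+y}{\eta},\qquad \xi=(\eta-1)R_{A_y}(w').$$

*Then $J_{A_y}(w')=J_A(w)$ and $R_{\eta A}(y+\xi)=\eta R_A(w)$.*

We will also need to confine evaluations to a ball.

**Lemma 2.5.** *Let $I-\Phi$ be nonexpansive on $\mathcal H$, with $\Phi(w^*)=0$ and $\|w^0-w^*\|\le D$. Let $\Pi$ project onto the closed ball of radius $2D$ about $w^0$. Then $\frac12\big(I+(I-\Phi)\circ\Pi\big)$ is the resolvent of an operator $A$ satisfying Assumption 1, and*

$$\|R_A(w)\|\ge\tfrac{\sqrt3}4\|\Phi(\Pi w)\|\qquad\text{for all }w\in\mathcal H.$$

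## 3 RESIDUAL RATE ANALYSIS

Subsection 3.1 constructs a method with its own list of tolerances. Subsection 3.2 runs it under prescribed tolerances. The proofs are in Appendix A.2.

### 3.1 The nested method

Each level runs (5) with a long proximal step. A coarse run of the level below locates an approximate proximal point, and one accurate call measures the residual there. All errors of the coarse run thereby become input errors. By Proposition 2.2, they may be about $\sqrt s$ times larger than the error of the accurate call.

Fix an integer $B\ge2$, and set

$$n=56B,\qquad h=\sum_{s=0}^n\frac1{s+1},\qquad a=\frac1{11\sqrt h}.$$

**Procedure $\mathrm{Nest}_\ell(A,w^0,\varepsilon)$, for $\ell\ge1$ and $\varepsilon>0$.** Put $\eta=B^{\ell-1}$ and $y_n=t_{n+1}=w^0$. For $s=n,n-1,\dots,0$:

1. If $\ell=1$, set $w_s=y_s$. Otherwise set
$$w_s'=\mathrm{Nest}_{\ell-1}\big(A_{y_s},\,y_s,\,a\varepsilon\sqrt{s+1}\big),\qquad w_s=\frac{(\eta-1)w_s'+y_s}{\eta}.$$
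2. If $s=0$, return $\widehat w=w_s$.
3. Call $J_A$ at $w_s$ with tolerance $a\varepsilon$, obtaining $\widetilde w_s$. Set $t_s=y_s-\eta(w_s-\widetilde w_s)$ and compute $y_{s-1}$ by (5).

By Lemma 2.4, each call to $J_{A_{y_s}}$ is one call to $J_A$ with the same tolerance. The list $\tau_1,\dots,\tau_M$ of all tolerances used depends only on $B$, $\ell$ and $\varepsilon$.

Halpern outer loops around approximate resolvent computations are well established (Diakonikolas, 2020; Cai et al., 2024). The distinctive feature here is that, for large $B$, most inner problems are solved much less accurately than the outer one.

**Theorem 3.1.** *Under Assumption 1, for all answers obeying (2), the output of $\mathrm{Nest}_\ell(A,w^0,\varepsilon)$ satisfies*

$$\|R_A(\widehat w)\|\le\frac{\|w^0-w^*\|}{8B^\ell}+\varepsilon. \tag{10}$$

*Its tolerances satisfy*

$$M\le(57B)^\ell,\qquad \sum_{i=1}^M\tau_i^{-2}\le56B\,(12h)^{2\ell}\,\varepsilon^{-2}. \tag{11}$$

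The second bound in (11) contains the factor $B$ only once, whatever the depth. Balancing $B$ against $\ell$ gives the following.

**Corollary 3.2.** *For $0<r\le D$ there is a deterministic method $\mathcal M(D,r)$ whose fixed, possibly empty, list of tolerances satisfies*

$$M<D/r,\qquad \sum_{i=1}^M\tau_i^{-2}<r^{-2}, \tag{12}$$

*and whose output satisfies $\|R_A(\widehat w)\|\le\Lambda(D/r)\,r$ under Assumption 1.*

### 3.2 Prescribed tolerances

A method can ignore calls until a sufficiently accurate one becomes available. The quantity $\Psi$ controls whether it can finish in this way.

**Lemma 3.3.** *Suppose that $\Psi(\boldsymbol\delta,D)\le r$ and that $\tau_1,\dots,\tau_M$ satisfy (12). Then there are indices $k_1<\dots<k_M\le N$ with $\delta_{k_i}\le\tau_i$ for every $i$.*

**Theorem 3.4.** *For every $\boldsymbol\delta\in[0,\infty)^N$ and $D>0$, the number $\Psi=\Psi(\boldsymbol\delta,D)$ lies in $[D/(N+1),D]$, and*

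$$\mathcal E(\boldsymbol\delta,D)\le\Lambda(D/\Psi)\,\Psi.$$

## 4 SHARPNESS OF THE RESIDUAL RATES

We next show that every list within the budget (12) can be forced on any successful method. Appendix A.3 contains the proofs.

### 4.1 Forcing a list of tolerances

The hard instance is a chain of hidden directions, each with its own detection threshold. A linear chain would not suffice, because a distant query could amplify a weak link above the error. We use a bounded nonlinear chain built from running maxima.

Let $m\ge1$ and $\theta=1/(3m)$. For $u\in\mathbb R^m$, define $g(u)\in\mathbb R^m$ by

$$\bar u_i=\max_{j\le i}(u_j-j\theta),\qquad G_0=0,\quad G_i=\big(1+\bar u_i-(\bar u_m)_+\big)_+,\qquad g_i(u)=G_i-G_{i-1}. \tag{13}$$

**Lemma 4.1.** *The map $g$ has the following properties.*

*(a) $g_i(u)\ge0$, $\sum_ig_i(u)\le1$, and $g(-1,\dots,-1)=0$.*

*(b) $\langle g(u)-g(u'),u-u'\rangle\ge\frac12\|g(u)-g(u')\|^2$.*

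*(c) Let $0\le t\le m$, and suppose that $|u_j|\le\theta/2$ for all $j>t$. Then $g_i(u)=g_i(u_1,\dots,u_t,0,\dots,0)$ for $i\le t$, and $g_i(u)=0$ for $i>t+1$. If $t<m$, then also $\sum_ig_i(u)\ge1/2$.*

We rescale the coordinates of $g$ separately and hide them by a random rotation. Offset maxima and random rotations are standard tools for oracle lower bounds (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016; Carmon et al., 2020). Below, an *instance* is an operator satisfying Assumption 1 together with a rule for answering calls according to (2).

**Theorem 4.2.** *Let $r>0$, let $K,m\ge1$ be integers, and let $\lambda_1,\dots,\lambda_m\in(0,\infty]$ satisfy*

$$m\le D/r,\qquad \sum_{i=1}^m\lambda_i^{-2}\le r^{-2}. \tag{14}$$

*For all sufficiently large $d$, there is a distribution over instances on $\mathbb R^d$ with the following property. For any method, possibly randomized and choosing its tolerances adaptively, with probability at least $3/4$ at least one of these events occurs:*

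*(i) the method makes more than $K$ calls;*

*(ii) it makes calls $k_1<\dots<k_m$ with tolerances $\delta_{k_i}<\lambda_i$ for every $i$;*

*(iii) its output satisfies $\|R_A(\widehat w)\|\ge r/8$.*

### 4.2 The minimax residual

Taking the gap minima in (3) as the thresholds $\lambda_i$ completes the characterization.

**Theorem 4.3** (Main theorem). *For all $N\ge1$, $\boldsymbol\delta\in[0,\infty)^N$ and $D>0$,*

$$\tfrac3{32}\,\Psi(\boldsymbol\delta,D)\le\mathcal E_{\rm rand}(\boldsymbol\delta,D)\le\mathcal E(\boldsymbol\delta,D)\le\Lambda(N+1)\,\Psi(\boldsymbol\delta,D).$$

Theorem 4.2 also applies when accuracy is purchased. Let a call of tolerance $\delta$ cost $\chi(\delta)\ge1$, where $\chi$ is any nonincreasing function that is finite for $\delta>0$. The *work* of a run is the total cost of its calls.

**Corollary 4.4.** *Let $\lambda_1,\dots,\lambda_m<\infty$ satisfy (14). In sufficiently high dimension, any method guaranteeing $\mathbb E\|R_A(\widehat w)\|\le r/32$ has expected work at least $\frac12\sum_i\chi(\lambda_i)$ on some instance. In particular, it needs at least half the work of $\mathcal M(D,r)$.*

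The method $\mathcal M(D,r)$ does not depend on $\chi$. It is therefore optimal for all such costs at once, up to a factor $2$ in work and a factor $32\Lambda(D/r)$ in residual.

## 5 APPLICATIONS

We apply these bounds to error thresholds, total work and monotone equations. The proofs are in Appendix A.4.

### 5.1 Error sequences that preserve acceleration

Let $2^{\nu(k)}$ be the largest power of two dividing $k$. For $c>0$, consider

$$\delta_k=c\,k^{-p}\,2^{-\nu(k)/2}. \tag{15}$$

This dyadic pattern resembles the universal restart schedule of Luby et al. (1993). For every $q>p$, it satisfies $\delta_k\ge ck^{-q}$ on a set of density one.

**Corollary 5.1.**

*(a) For (15) with $p>1/2$, a deterministic method that knows neither $D$ nor the horizon maintains an output with residual at most $C_p(D+c)/k$ after $k$ calls. The constant $C_p$ depends only on $p$.*

*(b) If any tolerance sequence satisfies $\delta_k\ge ck^{-1/2}$ on a set of density one, then $N\,\mathcal E_{\rm rand}((\delta_1,\dots,\delta_N),D)\to\infty$.*

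*(c) Let $p=1/2$ and $c=D=1$. The first $N$ terms of (15) have minimax residual $N^{-1+o(1)}$. The same terms in nonincreasing order have minimax residual $\Omega(N^{-2/3})$.*

**Comparison with existing results.** The exponent $3/2$ of Anonymous (2026) is exact for Halpern iteration, and the bound of Lee (2026) lowers it to $1$ up to a logarithm. Parts (a) and (b) identify $1/2$ as the exact threshold, over all methods, for the accuracy of almost every call. The rate in (a) has no subpolynomial loss.

### 5.2 Total work of inexact proximal methods

Let $\chi(\delta)=1+(D/\delta)^\gamma$ for a fixed $\gamma>0$. Such costs describe sublinearly convergent inner solvers, quadrature rules and mesh discretizations.

**Corollary 5.2.** *Let $X=D/\varepsilon\to\infty$, and consider the worst-case work needed for residual $\varepsilon$. For randomized methods, take both work and residual in expectation.*

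*(a) Every method needs work $\Omega(X^{\max\{1+\gamma/2,\gamma\}})$, and a deterministic method achieves $X^{\max\{1+\gamma/2,\gamma\}+o(1)}$.*

*(b) For $\gamma<2$, the optimal work of randomized methods is $\Theta(X^{1+\gamma/2})$.*

*(c) Every method whose tolerances are nonincreasing along each run needs work $\Omega(X^{1+\gamma})$.*

**Comparison with existing results.** If the inner error is inversely proportional to the inner work, then $\gamma=1$. The bounds of Anonymous (2026) and Lee (2026) then lead to work $\varepsilon^{-5/2}$ and $\varepsilon^{-2}$, while the optimal exponent is $3/2$. For $\gamma\ge2$, solving (1) has the same cost exponent as a single resolvent evaluation at the target accuracy. Part (b) uses the debiasing idea of Rhee & Glynn (2015), in the spirit of the multilevel gradients of Paing & Jacot (2026).

### 5.3 Monotone Lipschitz equations

Let $F:\mathcal H\to\mathcal H$ be monotone and $1$-Lipschitz, with a zero within distance $D$ of $w^0$. Suppose that the $k$th call returns $F(w)$ with error at most $\delta_k$, and that the goal is to make $\|F(\widehat w)\|$ small.

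**Corollary 5.3.** *The deterministic and randomized minimax values of $\|F(\widehat w)\|$ both lie between $\frac3{32}\Psi(\boldsymbol\delta,D)$ and $N^{o(1)}\Psi(\boldsymbol\delta,D)$, uniformly in $\boldsymbol\delta$ and $D$.*

**Comparison with existing results.** With unbiased noise of unit variance, Chen & Luo (2024) reach residual $\varepsilon$ using $\varepsilon^{-2}+D/\varepsilon$ samples, up to logarithms. Averaging $b$ samples gives an error of order $b^{-1/2}$. The construction behind Corollary 5.3 shows that the same total, up to a subpolynomial factor, suffices when each batch of size $b$ has an adversarial error of size $b^{-1/2}$.

## 6 CONCLUSION

Formula (3) determines the best residual attainable under any sequence of resolvent tolerances, up to a subpolynomial factor. Acceleration needs only a few accurate evaluations, provided that they are interleaved with the coarse ones at every scale. We have not determined the smallest possible factor in place of $\Lambda$, nor whether a deterministic method attains Corollary 5.2(b). The lower bounds require high dimension, and the constants of the nested method have not been tuned for practical use.

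## A PROOFS

### A.1 Proofs for Section 2

Direct calculation gives, for $1\le s\le n$ and $\alpha_0=0$,

$$p_s=\alpha_s-\alpha_{s-1}=\alpha_sp_{s-1},\qquad q_s\ge\frac{2p_s}s,\qquad \sum_{j=s}^nq_j=p_{s-1}. \tag{16}$$

**Proof of Lemma 2.1.** By (16), $\sum_{s=1}^np_s=\alpha_n=1-P$. Translate all vectors so that $y_0=0$. The recursion (5) allows us to define

$$U_s:=\alpha_st_s-y_{s-1}=\alpha_st_{s+1}-y_s,\qquad1\le s\le n.$$

Then $U_1=p_1t_1$, $U_s-U_{s-1}=p_st_s$ for $s\ge2$, and $U_n=-Py_n$. Summation gives $Py_n+\sum_sp_st_s=0$, which is the first claim.

For $s\ge2$ we have $1/\alpha_{s-1}-1/\alpha_s=p_{s-2}$, and hence

$$\frac{\|U_s\|^2}{\alpha_s}-\frac{\|U_{s-1}\|^2}{\alpha_{s-1}}
=\frac{\|\alpha_st_s-y_{s-1}\|^2}{\alpha_s}-\frac{\|\alpha_{s-1}t_s-y_{s-1}\|^2}{\alpha_{s-1}}
=p_s\|t_s\|^2-p_{s-2}\|y_{s-1}\|^2.$$

Also $\|U_1\|^2/\alpha_1=p_1\|t_1\|^2$. Adding these identities yields

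$$\sum_{s=1}^np_s\|t_s\|^2=\sum_{s=1}^{n-1}p_{s-1}\|y_s\|^2+\frac{P^2}{\alpha_n}\|y_n\|^2.$$

Since $P^2/\alpha_n=4/(n(n+2))=p_n+p_{n-1}$, this is (6). □

**Proof of Proposition 2.2.** Write $v=R_A(y_0)$, $Y_s=y_s-y_0$ and $d_s=R_A(y_s+\xi_s)-v$. By Lemma 2.1,

$$\sum_sp_s\|t_s-y_0+v\|^2=\sum_s(p_s+q_s)\|Y_s\|^2+(1-P)\|v\|^2-2P\langle v,Y_n\rangle.$$

Applying (4) to $y_0$ and $w^*$ gives $\langle v,Y_n\rangle\le D\|v\|-\|v\|^2$. Applying it to $y_s+\xi_s$ and $y_0$ gives $\langle d_s,Y_s\rangle\ge\|d_s\|^2-\langle d_s,\xi_s\rangle$. Because $t_s-y_0+v=Y_s-d_s+e_s$, it follows that

$$\|t_s-y_0+v\|^2\le\|Y_s\|^2-\|d_s\|^2+2\langle d_s,\xi_s-e_s\rangle+\|e_s\|^2+2\langle e_s,Y_s\rangle.$$

Together these give

$$\|v\|^2+\sum_s\big(q_s\|Y_s\|^2+p_s\|d_s\|^2\big)\le2PD\|v\|+\sum_sp_s\big(2\langle d_s,\xi_s-e_s\rangle+\|e_s\|^2+2\langle e_s,Y_s\rangle\big). \tag{17}$$

(a) Young's inequality and the hypothesis on $\xi_s$ give

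$$\begin{aligned}
2\langle d_s,\xi_s-e_s\rangle&\le\tfrac12\|d_s\|^2+4\|\xi_s\|^2+4\|e_s\|^2,\\
4\|\xi_s\|^2&\le\tfrac{12}{49}\big(\|d_s\|^2+\|v\|^2\big)+12b_s^2,\\
2\langle e_s,Y_s\rangle&\le\tfrac2s\|Y_s\|^2+\tfrac s2\|e_s\|^2,\\
2PD\|v\|&\le\tfrac14\|v\|^2+4P^2D^2.
\end{aligned}$$

Insert these bounds into (17). By (16), the left side absorbs all terms in $Y_s$ and $d_s$. Since $\sum_sp_s\le1$ and $12/49<1/4$, we obtain

$$\tfrac12\|v\|^2\le4P^2D^2+\sum_sp_s\big(12b_s^2+(5+s/2)\|e_s\|^2\big),$$

which is (8).

(b) For $j\ge s$, the vector $Y_s-Y_j=y_s-y_j$ is determined before step $s$. Thus $\mathbb E\langle e_s,Y_s\rangle=\mathbb E\langle e_s,Y_j\rangle$. Put $Z_j=\sum_{s\le j}\alpha_se_s$. By (16), $p_s=\alpha_s\sum_{j\ge s}q_j$, so

$$2\,\mathbb E\sum_sp_s\langle e_s,Y_s\rangle=2\,\mathbb E\sum_jq_j\langle Z_j,Y_j\rangle\le\mathbb E\sum_jq_j\big(\|Y_j\|^2+\|Z_j\|^2\big).$$

Orthogonality of martingale differences gives

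$$\sum_jq_j\mathbb E\|Z_j\|^2=\sum_s\alpha_s^2p_{s-1}\mathbb E\|e_s\|^2\le\sum_sp_s\mathbb E\|e_s\|^2.$$

Now take expectations in (17), using $-2\langle d_s,e_s\rangle\le\|d_s\|^2+\|e_s\|^2$ and $2PD\|v\|\le\frac12\|v\|^2+2P^2D^2$. The result is $\frac12\mathbb E\|v\|^2\le2P^2D^2+3\sum_sp_s\mathbb E\|e_s\|^2$, which is (9). □

**Proof of Lemma 2.4.** The inclusion $w'\in x+A_y(x)$ is equivalent to $w\in x+A(x)$. Hence the monotone operator $A_y$ has the everywhere defined resolvent $w'\mapsto J_A(w)$, and is maximal. Moreover, $0\in A_y(x)$ if and only if $y\in x+\eta A(x)$.

Let $x=J_A(w)$ and $v=R_A(w)\in A(x)$. Then

$$y+\xi=y+(\eta-1)(w'-x)=\eta w-(\eta-1)x=x+\eta v.$$

Therefore $J_{\eta A}(y+\xi)=x$ and $R_{\eta A}(y+\xi)=\eta v$. □

**Proof of Lemma 2.5.** The map $(I-\Phi)\circ\Pi$ is nonexpansive and fixes $w^*$. Its average with $I$ is firmly nonexpansive, which proves the first claim.

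Translate so that $w^0=0$, and put $x=\Pi w$. Then $2R_A(w)=(w-x)+\Phi(x)$, so the bound is immediate if $w=x$. Otherwise $\|x\|=2D$ and $w-x$ is a positive multiple of $x$. Monotonicity of $\Phi$ gives

$$\langle\Phi(x),x\rangle\ge\langle\Phi(x),w^*\rangle\ge-\tfrac12\|\Phi(x)\|\,\|x\|.$$

Consequently,

$$4\|R_A(w)\|^2\ge\|w-x\|^2-\|w-x\|\,\|\Phi(x)\|+\|\Phi(x)\|^2\ge\tfrac34\|\Phi(x)\|^2.\qquad\square$$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** We prove (10) by induction on $\ell$, simultaneously for all operators, starting points and values of $\varepsilon$. Take $D=\|w^0-w^*\|$ and write $Q=R_{\eta A}$. We claim that for $0\le s\le n$ there is a vector $\xi_s$ with

$$Q(y_s+\xi_s)=\eta R_A(w_s),\qquad \|\xi_s\|\le\tfrac18\|Q(y_s)\|+\eta a\varepsilon\sqrt{s+1}. \tag{18}$$

For $\ell=1$, take $\xi_s=0$. For $\ell\ge2$, take $\xi_s=(\eta-1)R_{A_{y_s}}(w_s')$. Lemma 2.4 gives the equality in (18), and shows that the zero of $A_{y_s}$ is at distance $\|Q(y_s)\|$ from $y_s$. The induction hypothesis then gives the inequality, since $\eta=B^{\ell-1}$.

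The map $Q$ is nonexpansive, so $\|Q(y_s)\|\le\|Q(y_s+\xi_s)\|+\|\xi_s\|$. Hence

$$\|\xi_s\|\le\tfrac17\|Q(y_s+\xi_s)\|+b_s,\qquad b_s=\tfrac87\eta a\varepsilon\sqrt{s+1}.$$

Step 3 has the form (7) for the operator $\eta A$, with $\|e_s\|\le\eta a\varepsilon$. We have $24(8/7)^2\le32$, and $s+10\le6(s+1)$ for $s\ge1$. Proposition 2.2(a) therefore gives

$$\|Q(y_0)\|^2\le\frac{32D^2}{n^2}+38(\eta a\varepsilon)^2\sum_{s=1}^n(s+1)p_s\le\frac{32D^2}{n^2}+76h(\eta a\varepsilon)^2.$$

By (18) with $s=0$,

$$\|R_A(\widehat w)\|\le\frac9{8\eta}\|Q(y_0)\|+a\varepsilon\le\frac{7D}{n\eta}+11\sqrt h\,a\varepsilon=\frac D{8B^\ell}+\varepsilon.$$

It remains to prove (11). Let $M_\ell$ be the number of calls. All tolerances are proportional to $\varepsilon$, so we may write $\sum_i\tau_i^{-2}=V_\ell\varepsilon^{-2}$. With $M_0=V_0=0$, the procedure gives

$$M_\ell=(n+1)M_{\ell-1}+n,\qquad V_\ell=a^{-2}(hV_{\ell-1}+n)=121h^2V_{\ell-1}+121hn.$$

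Thus $M_\ell=(n+1)^\ell-1\le(57B)^\ell$ and $V_1\le n(12h)^2$. For $\ell\ge2$ we have $121h\le(12h)^{2\ell-2}$, so induction gives $V_\ell\le(121h^2+1)\,n(12h)^{2\ell-2}\le n(12h)^{2\ell}$. □

**Proof of Corollary 3.2.** Put $X=D/r$, $L=\log(3X)$ and $B=\lceil\exp\sqrt{L\log L}\,\rceil\ge2$. If $X\le57B$, output $w^0$ without any call. Its residual is at most $D\le57Br$.

Otherwise, let $\ell\ge1$ be the largest integer with $(57B)^\ell<X$. Run $\mathrm{Nest}_\ell$ with $\varepsilon=8\sqrt B(12h)^\ell r$. Then (11) implies (12). Since $X\le(57B)^{\ell+1}$, the bound (10) gives

$$\|R_A(\widehat w)\|\le\big(57^{\ell+1}B+8\sqrt B\,(12h)^\ell\big)r.$$

We have $\ell\le\sqrt{L/\log L}$, $\log B=\mathcal O(\sqrt{L\log L})$ and $\log(12h)=\mathcal O(\log L)$. The implied constants are absolute because $L\ge\log3>1$. In both cases the residual is at most $\Lambda(X)r$ once $C_0$ is large enough. □

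**Proof of Lemma 3.3.** Set $k_0=0$, and let $k_i$ be the first index after $k_{i-1}$ with $\delta_{k_i}\le\tau_i$. Suppose that this rule first fails at $i=m\le M$. The gaps of $S=\{k_1,\dots,k_{m-1}\}$ then satisfy $\mu_i>\tau_i$ for $1\le i\le m$. By (12), both entries of the minimum in (3) exceed $r$. This contradicts $\Psi\le r$. □

**Proof of Theorem 3.4.** The choice $S=\{1,\dots,N\}$ gives $\Psi\ge D/(N+1)$, and $\Psi\le D$ is clear. Run $\mathcal M(D,\Psi)$ at the indices supplied by Lemma 3.3, and discard all other calls. Each answer meets the tolerance that the method requests, so Corollary 3.2 applies. □

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** (a) The sequence $G_i$ is nondecreasing, and $\sum_ig_i=G_m\le1$. At $u=(-1,\dots,-1)$, every $G_i$ vanishes.

(b) Let $\zeta=(\bar u_m)_+$ and $c_i=1+u_i-i\theta-G_i$. By (13), $c_i\le\zeta$. If $g_i>0$, then $G_i>0$ and $\bar u_i=u_i-i\theta$, so $c_i=\zeta$. Also, $\zeta>0$ implies $G_m=1$. Therefore $\langle c,g\rangle=\zeta G_m=\zeta$.

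Use primes for the quantities attached to $u'$. Part (a) gives $\langle c,g'\rangle\le\zeta$, so $\langle c,g-g'\rangle\ge0$. By symmetry, $\langle c',g'-g\rangle\ge0$. Adding these inequalities gives

$$\langle u-u',g-g'\rangle\ge\sum_i(G_i-G_i')(g_i-g_i')=\tfrac12\|g-g'\|^2+\tfrac12(G_m-G_m')^2.$$

(c) For $j>t$ we have $u_j-j\theta<0$. Setting these coordinates to zero therefore changes neither $\zeta$ nor $G_1,\dots,G_t$. For $j>t+1$,

$$u_j-j\theta\le-\theta/2-(t+1)\theta\le u_{t+1}-(t+1)\theta,$$

so $\bar u_j=\bar u_{t+1}$ and $g_j=0$. If $t<m$, then $\bar u_m\ge-\theta/2-m\theta\ge-1/2$, which gives $G_m\ge1/2$. □

**Proof of Theorem 4.2.**

*The operator.* Take $w^0=0$, and put $\omega=mr^2/2$ and $\beta_i=\min\{\lambda_i,\sqrt\omega\}$. By (14),

$$\sum_i\beta_i^{-2}\le r^{-2}+m/\omega=3r^{-2}. \tag{19}$$

Let $v_1,\dots,v_m$ be a uniformly random orthonormal family in $\mathbb R^d$. Define

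$$u_i(x)=\frac{\beta_i}\omega\langle v_i,x\rangle,\qquad \Phi(x)=\sum_{i=1}^m\beta_i\,g_i(u(x))\,v_i.$$

Lemma 4.1(b) and $\beta_i^2\le\omega$ give

$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\frac\omega2\|g(u(x))-g(u(x'))\|^2\ge\frac12\|\Phi(x)-\Phi(x')\|^2.$$

Thus $I-\Phi$ is nonexpansive. The point $w^*=-\omega\sum_iv_i/\beta_i$ is a zero of $\Phi$ by Lemma 4.1(a). By (19) and (14), $\|w^*\|^2\le\frac34m^2r^2\le D^2$. Let $A$ and $\Pi$ be given by Lemma 2.5.

*The answers.* For $0\le t\le m$ and $u=u(\Pi w)$, set

$$J^{[t]}(w)=\frac12\Big(w+\Pi w-\sum_{i\le t}\beta_i\,g_i(u_1,\dots,u_t,0,\dots,0)\,v_i\Big).$$

This map involves only the directions $v_1,\dots,v_t$. If $t<m$ and $|u_j|\le\theta/2$ for all $j>t$, then Lemma 4.1(c), applied with $t$ and with $t+1$, gives

$$\|J_A(w)-J^{[t]}(w)\|\le\beta_{t+1}/2,\qquad J_A(w)=J^{[t+1]}(w). \tag{20}$$

Consider an *ideal interaction* with a counter $t$, initially zero. At a call $(w,\delta)$, increase $t$ by one if $\delta<\lambda_{t+1}$. Then answer $J^{[t]}(w)$, using the updated counter. Stop this interaction when $t=m$.

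The actual answering rule keeps the same counter. It returns the ideal answer when that answer obeys (2). It returns $J_A(w)$ otherwise, and also at all calls after the counter has reached $m$. This rule always obeys (2).

*The hidden directions stay hidden.* Fix the random seed of the method and an index $j\le m$. In the ideal interaction, the points chosen while the counter is below $j$, including a possible output, are determined by $v_1,\dots,v_{j-1}$. Given these vectors, $v_j$ is uniform on the unit sphere of their orthogonal complement. Each such point $w$ thus satisfies

$$\mathbb E\big[\langle v_j,\Pi w\rangle^2\mid v_1,\dots,v_{j-1}\big]\le\frac{4D^2}{d-m}.$$

By Chebyshev's inequality, $|u_j(\Pi w)|>\theta/2$ has conditional probability at most $16D^2/(\omega\theta^2(d-m))$.

Take $d\ge m+64m(K+1)D^2/(\omega\theta^2)$. By a union bound, the following event has probability at least $3/4$: each of the first $K+1$ points, if chosen when the counter equals $t<m$, satisfies $|u_j(\Pi w)|\le\theta/2$ for all $j>t$.

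On this event, (20) shows that the ideal answers at these points obey (2). Indeed, a call that raises the counter is answered exactly, and any other call has error at most $\beta_{t+1}/2\le\lambda_{t+1}\le\delta$. The two interactions therefore agree until the counter reaches $m$, the method exceeds $K$ calls, or it stops.

*The output.* If the counter reaches $m$, then (ii) holds. Suppose that the event above occurs and that neither (i) nor (ii) holds. Then the output is among the first $K+1$ points and is chosen with $t<m$. Lemma 4.1(c), the Cauchy–Schwarz inequality and (19) give

$$\frac12\le\sum_ig_i(u(\Pi\widehat w))\le\frac{\sqrt3}r\,\|\Phi(\Pi\widehat w)\|.$$

Lemma 2.5 now yields $\|R_A(\widehat w)\|\ge r/8$, which is (iii). □

**Proof of Theorem 4.3.** The last inequality follows from Theorem 3.4, and the middle one holds by definition.

For the first, let $S=\{s_1<\dots<s_{m-1}\}$ attain (3), and put $s_0=0$ and $s_m=N+1$. Since $\Psi>0$, all gap minima are positive. Apply Theorem 4.2 with $r=\Psi$, $\lambda_i=\mu_i$ and $K=N$.

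Event (i) is impossible. Suppose that (ii) holds. Since $\delta_{k_i}<\mu_i$, the index $k_i$ cannot lie strictly between $s_{i-1}$ and $s_i$. Induction gives $k_i\ge s_i$ for all $i$, so $k_m>N$, a contradiction. Hence (iii) has probability at least $3/4$, and the expected residual is at least $3\Psi/32$ on some instance. □

**Proof of Corollary 4.4.** Put $W=\sum_i\chi(\lambda_i)$ and apply Theorem 4.2 with $K=\lceil W\rceil$. By Markov's inequality, (iii) has probability at most $1/4$. Thus (i) or (ii) occurs with probability at least $1/2$, and either event forces work at least $W$. Averaging over instances proves the first claim. For the second, take $\lambda_i=\tau_i$, which is allowed by (12). An empty list needs no argument. □

### A.4 Proofs for Section 5

**Proof of Corollary 5.1.** (a) Fix an integer $\ell$ with $1/\ell<2p-1$. For each sufficiently large power of two $N$, we run $\mathrm{Nest}_\ell(A,w^0,c/N)$ on the indices in $(N,2N]$, with $B=\lfloor(N/4)^{1/\ell}/57\rfloor$. By (11), $M\le N/4$.

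Given a requested tolerance $\tau$, let $j\ge0$ be the least integer with $cN^{-p}2^{-j/2}\le\tau$. Beyond index $N$, every multiple of $2^j$ meets the request. Serving it therefore uses at most $2^j\le1+2c^2N^{-2p}\tau^{-2}$ indices. By (11), the whole run uses at most

$$\frac N4+112B(12h)^{2\ell}N^{2-2p}=\frac N4+\mathcal O\big(N^{2-2p+1/\ell}\log^{2\ell}N\big)$$

indices. This is at most $N$ once $N$ exceeds a constant depending only on $p$. By (10), the residual is $\mathcal O((D+c)/N)$. The method reports the output of its latest completed run, or $w^0$ before the first one.

(b) Let $S$ consist of the indices $k\le N$ with $\delta_k<ck^{-1/2}$. Then $m=o(N)$ and every $\mu_i\ge cN^{-1/2}$. Hence $N\Psi\ge\min\{DN/m,\,c\sqrt{N/m}\}\to\infty$, and Theorem 4.3 applies.

(c) Here $\delta_k^{-2}=k2^{\nu(k)}$. Suppose that a gap contains $j\ge1$ indices larger than $N/2$. One of them is divisible by a power of two exceeding $j/2$, so this gap has $\mu^{-2}\ge Nj/4$. If $m\le N/4$, the gaps contain at least $N/4$ such indices, and $\sum_i\mu_i^{-2}\ge N^2/16$. If $m>N/4$, then $D/m<4/N$. Thus $1/(N+1)\le\Psi\le4/N$.

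Now let $j=\lceil N^{2/3}\rceil$. The inequality $\delta_k<\sqrt j/N$ forces $2^{\nu(k)}>N/j$, which holds for fewer than $j$ indices $k\le N$. After sorting, let $S$ be the last $j$ indices. At most one gap is nonempty, and

$$\Psi\ge\min\big\{1/(j+1),\ \sqrt j/N\big\}\ge N^{-2/3}/3.$$

Both claims follow from Theorem 4.3. □

**Proof of Corollary 5.2.** (a) Put $r=32\varepsilon$ and $m=\lfloor D/r\rfloor$. Corollary 4.4 with $\lambda_1=\dots=\lambda_m=r\sqrt m$ gives work at least $\frac12m^{1+\gamma/2}$. With the one-element list $\lambda_1=r$, it gives work at least $\frac12(D/r)^\gamma$.

For the upper bound, fix $\kappa>0$ and use $\mathcal M(D,r)$ with $r=DX^{-1-\kappa}$. Its residual is at most $\varepsilon$ for large $X$. Hölder's inequality for $\gamma\le2$, and monotonicity of $\ell_p$ norms for $\gamma\ge2$, give

$$\sum_i\tau_i^{-\gamma}\le M^{(1-\gamma/2)_+}\Big(\sum_i\tau_i^{-2}\Big)^{\gamma/2}.$$

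By (12), the work is at most $2(D/r)^{\max\{1+\gamma/2,\gamma\}}$. Since $\kappa$ is arbitrary, the claim follows.

(b) The lower bound is in (a). For the upper bound, fix $\rho\in(1/4,2^{-\gamma})$. Given $y$ and $\delta$, call the resolvent at $y$ with tolerances $\delta,\delta/2,\delta/4,\dots$. After each answer, toss a fresh coin and continue with probability $\rho$. If the answers are $z_0,\dots,z_T$, return

$$t=z_0+\sum_{j=1}^T\rho^{-j}(z_j-z_{j-1}).$$

Let $I_j=\mathbf 1\{T\ge j\}$. Put $f_j=z_j-J_A(y)$ for $j\le T$ and $f_j=0$ otherwise. Then

$$t-J_A(y)=\sum_{j\ge0}\rho^{-j}\big(I_j-I_{j+1}/\rho\big)f_j.$$

Each $f_j$ is fixed before the next coin is tossed. The summands are therefore martingale differences, even against an adaptive adversary. Their second moments sum to at most $(1/\rho-1)\delta^2\sum_j(4\rho)^{-j}=\mathcal O(\delta^2)$. Thus $t$ is conditionally unbiased with variance $\mathcal O(\delta^2)$. Its expected cost is $\sum_j\rho^j\chi(2^{-j}\delta)=\mathcal O(\chi(\delta))$.

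Fix $b\in(1/2,1/\gamma)$. Run (5) for $n$ steps, taking for $t_s$ this estimator at $y_s$ with $\delta=Dn^{-1/2}(s/n)^b$. Proposition 2.2(b) gives

$$\mathbb E\|R_A(y_0)\|^2=\mathcal O\Big(\frac{D^2}{n^2}+\frac{D^2}{n^{1+2b}}\sum_{s=1}^ns^{2b-2}\Big)=\mathcal O\Big(\frac{D^2}{n^2}\Big).$$

The expected work is $\mathcal O\big(n+n^{\gamma/2}\sum_{s\le n}(n/s)^{b\gamma}\big)=\mathcal O(n^{1+\gamma/2})$. A suitable $n=\Theta(X)$ proves the claim.

(c) Put $r=32\varepsilon$, $m=\lfloor D/r\rfloor$ and $W=m(D/r)^\gamma$. Apply Theorem 4.2 with $\lambda_1=r$, $\lambda_2=\dots=\lambda_m=\infty$ and $K=\lceil W\rceil$. As in Corollary 4.4, event (i) or (ii) has probability at least $1/2$. In (ii), a call of tolerance below $r$ is followed by at least $m-1$ further calls. Their tolerances are also below $r$, because the sequence is nonincreasing. Either event thus forces work at least $W$. □

**Proof of Corollary 5.3.** The map $R_A$ is monotone and $1$-Lipschitz, and approximating it is equivalent to approximating $J_A$. The lower bound therefore follows from Theorem 4.3.

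For the upper bound, put $j=\lceil\log_2(3D/\Psi)\rceil$ and $r=2j\Psi$. If $r>D$, output $w^0$, for which $\|F(w^0)\|\le D<r$. Otherwise, apply Lemma 2.5 to $\Phi=R_{F/2}$, obtaining

$$J_A(w)=\tfrac12\big(w+J_{F/2}(\Pi w)\big).$$

For $x=\Pi w$, the point $J_{F/2}(x)$ is the fixed point of the $\frac12$-contraction $z\mapsto x-F(z)/2$. It lies within $3D$ of $x$. Start this iteration at $x$ and take $j$ steps, evaluating $F$ with a tolerance $\tau\ge r$. The final error is at most $2^{-j}\cdot3D+\tau\le2\tau$. This implements a call to $J_A$ with tolerance $\tau$.

Run $\mathcal M(D,r)$ in this way, noting that (12) implies $\tau_i>r$. Let $x$ be the projection of its output onto the ball. With $j$ further calls of tolerance $r$, compute a point $z$ within $2r$ of $J_{F/2}(x)$. Since $F(J_{F/2}(x))=2\Phi(x)$, Lemma 2.5 gives

$$\|F(z)\|\le2r+\tfrac8{\sqrt3}\Lambda(D/r)\,r\le14j\,\Lambda(N+1)\,\Psi.$$

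The complete list of tolerances has length $j(M+1)<2jD/r=D/\Psi$. The sum of its inverse squares is less than $2jr^{-2}\le\Psi^{-2}$. By Lemma 3.3, it can be served within $\boldsymbol\delta$. Finally, $D/\Psi\le N+1$ gives $j=\mathcal O(\log(N+1))$, so the residual is $N^{o(1)}\Psi$. □
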